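\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sig}{\operatorname{Sig}}
\newcommand{\hs}{\operatorname{hs}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Worst-Case Error of the Conditional SAGE Hierarchy\\ Is an Offset Rademacher Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Conditional SAGE hierarchy certifies positivity of a signomial over a convex set after multiplication by the $p$th power of a posynomial. In this article, we determine its worst-case error for every choice of geometry. Fix any set $\cA$ of real exponent vectors and any symmetric convex set $\cK$, bounded or not. Consider all signomials with exponents listed from $\cA$, repetitions allowed, over all convex subsets of $\cK$. Up to absolute constant factors and an additive $O(1/p)$, the worst relative error at level $p$ equals an offset Rademacher complexity, which measures how well least squares with coefficients in $\cK$ fits $p$ random signs. This gives bounds that depend neither on the dimension nor on the number of terms. For exponents in the Euclidean unit ball and domains of radius $R$, level $O(R^2/\delta^2+1/\delta)$ achieves relative error $\delta$. We also compare the hierarchy with arbitrary proofs that use the domain through halfspaces. If $H$ halfspaces suffice for every instance of the class with margin of order $\delta^2$, then level $O(\delta^{-1}\log((2+H)/\delta))$ has error at most $\delta$.
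\end{abstract}

\section{Introduction}
A \textit{signomial} is a function $f(x)=\sum_{j=1}^{\ell}c_j\exp(A_jx)$ on $\R^n$, and a \textit{posynomial} is a signomial with nonnegative coefficients. Minimizing a signomial is hard in general. However, if only one coefficient is negative, then nonnegativity over a convex set $\cX$ is a convex problem. Sums of such nonnegative signomials form the SAGE cone of Chandrasekaran and Shah \cite{CS} when $\cX=\R^n$, and the Conditional SAGE cone of Murray, Chandrasekaran and Wierman \cite{MCW} in general.

Wang, Jaini, Yu and Poupart \cite{WJYP} proved that these certificates are complete after \textit{modulation}. Let $W(x)=\sum_j\exp(A_jx)$. If the exponents are rational and $f$ is positive on a compact convex set $\cX$, then $W^pf$ is Conditional SAGE for some $p$. Their theorem allows an arbitrary compact convex set, and the certificate sees that set only through its support function. They ask for a bound on $p$, as a step towards understanding the computational nature of signomial optimization.

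The program at level $p$ has about $\ell^{p+1}$ terms. A bound on $p$ that grows linearly with the dimension therefore guarantees only a program of exponential size. The question behind the request is which problems are solved at a \textit{low} level, and whether a different use of the convex set could do much better. This article answers both parts for classes of problems described by a set of exponents and a norm on the domain. The answer comes from statistical learning: the worst-case error at level $p$ is the amount by which a linear model can overfit $p$ data points.

\section{Related Work and Contribution}
The proof in \cite{WJYP} selects finitely many halfspaces containing $\cX$ by compactness and then applies the Positivstellensatz of Dickinson and Povh \cite{DP}. Dressler and Murray \cite{DM} extended the result to real exponents and to additional nonconvex constraints. Neither article bounds the level, and we know of no published bound.

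For polynomials, degree bounds are known for P\'olya's theorem \cite{PR} and for certificates on semialgebraic sets \cite{NS,HVZ}. The latter depend on the inequalities that describe the set. On the simplex, P\'olya's theorem gives an approximation scheme for polynomials of fixed degree \cite{KLP}. Sampling arguments give approximation algorithms with weak dependence on the dimension under norm bounds \cite{Barman,BCCF}. Those algorithms enumerate a net, and do not analyze the SAGE cones.

The contribution of this article is a two-sided estimate of the worst-case error of the Conditional SAGE hierarchy (Theorem~\ref{thm:main}). It holds for every set of exponents and every symmetric convex bounding set, with no logarithmic gap. The upper bound needs assumptions only on the negative terms (Theorem~\ref{thm:upper}). A further result bounds the level by the \textit{logarithm} of the number of halfspaces that a proof needs in the worst case, at a squared margin (Theorem~\ref{thm:half}).

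Several ideas come from statistics. Offset Rademacher complexity is due to Liang, Rakhlin and Sridharan \cite{LRS}. Our certificates are built from leave-one-out predictors, which Fogel and Feder \cite{FF} study under logarithmic loss. We predict by sampling from a posterior, as in \cite{HKS}, and symmetrize a bounded function of a likelihood ratio, as in \cite{BBS}. To treat unbounded sets we combine an entropy bound of Mendelson and Vershynin \cite{MV} with a mutual information estimate in the style of \cite{XR}. The use of independent copies in that step resembles the entropy proof of the sunflower lemma \cite{Tao}.

\section{Background and Notations}
\subsection{Notations}
Exponents are row vectors, and $\Sig(c,A)(x)=\sum_jc_j\exp(A_jx)$. The rows of $A$ may repeat. We write $W=\Sig(\one,A)$, and $\sigma_{\cX}$ for the support function of $\cX$. The Euclidean norm is $|\cdot|$. For a real number $t$, let $[t]=\max(-1,\min(1,t))$. This \textit{clipping} acts on vectors coordinatewise and on sets pointwise. The vector $\eps$ has independent uniform signs as entries. For $T\subset\R^m$, put
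\[
\omega(T)=\E\sup_{t\in T}\ip{\eps}{t},\qquad T^{\le k}=\{t\in T:|t|^2\le k\}.
\]
Entropy and mutual information are $\Ent$ and $\MI$, and logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$.

\subsection{Conditional SAGE}
\begin{definition}[Conditional SAGE Signomials]
A signomial is \textit{$\cX$-AGE} if it is nonnegative on $\cX$ and has at most one negative coefficient. It is \textit{$\cX$-SAGE} if it is a finite sum of $\cX$-AGE signomials.
\end{definition}
This class is closed under adding posynomials and under multiplying by them. For convex $\cX$ and a fixed list of exponents, it is described by polynomially many constraints involving relative entropy and $\sigma_{\cX}$ \cite{MCW}. The following standard observation supplies obstructions.

\begin{lemma}\label{lem:dual}
Let $\cX$ be nonempty and compact, and let $b\in\R^n$. The linear functional on signomials given by $\mathcal L(e^{\alpha x})=\exp\sigma_{\cX}(\alpha-b)$ is nonnegative on $\cX$-SAGE signomials.
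\end{lemma}
\begin{proof}
Let $F$ be $\cX$-AGE, with nonnegative coefficients except possibly at $\alpha_0$. Choose $x_0\in\cX$ attaining $\sigma_{\cX}(\alpha_0-b)$. Comparing term by term gives $\mathcal L(F)\ge e^{-bx_0}F(x_0)\ge0$.
\end{proof}

Throughout, $\cA\subset\R^n$ is a nonempty set, and $\cK\subset\R^n$ is a nonempty convex set with $\cK=-\cK$. Neither needs to be bounded.

\begin{definition}[Error of the Hierarchy]
An \textit{instance} consists of a matrix $A$ with any number $\ell$ of rows, all in $\cA$, a vector $c\in[-1,1]^\ell$, and a convex set $\cX\subset\cK$. For $p\ge1$, let $e_p(\cA,\cK)$ be the supremum, over instances with $\Sig(c,A)\ge0$ on $\cX$, of
\[
\inf\{\delta\ge0:\ W^p\,(\Sig(c,A)+\delta W)\text{ is $\cX$-SAGE}\}.
\]
\end{definition}
The multiplier is that of \cite{WJYP}. The error is relative to $W$, the natural size of a signomial with coefficients in $[-1,1]$.

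\subsection{Offset Rademacher Complexity}
For a list $a=(a_1,\dots,a_m)$ in $\cA$, again with repetitions allowed, let
\[
V(a)=\{(a_ix+s)_{i=1}^m:\ x\in\cK,\ s\in\R\}\subset\R^m .
\]
This set is convex and symmetric.

\begin{definition}[Complexity]
For $N\ge1$, define
\[
B_N=\sup_{m\le N}\ \sup_{a\in\cA^m}\ \E\sup_{v\in V(a)\cap[-1,1]^m}\big(\ip{\eps}{v}-|v|^2\big),\qquad \rho_N=\frac{B_N}{N}.
\]
\end{definition}
Since $\ip{\eps}{v}-|v|^2=\frac14(m-|\eps-2v|^2)$, the number $4\rho_N$ measures the share of pure noise that a bounded linear fit can explain. We have $\frac14\le B_N\le\frac N4$. Suppose that $m\le N$ and $T\subset V(a)\cap[-1,1]^m$. Applying the definition to $\tau v$ gives
\begin{equation}\label{eq:scale}
\omega(T)\le B_N/\tau+\tau\sup_{v\in T}|v|^2\qquad(0<\tau\le1).
\end{equation}

\subsection{A Toy Example}
Let $n\ge2$, $h(x)=\sum_{j=1}^ne^{x_j}$ and $\cX=\{x:|x|\le1,\ \sum_jx_j=0\}$. As $e^t\le1+t+t^2$ on $[-1,1]$, we have $h\le n+1$ on $\cX$. The functional of Lemma~\ref{lem:dual} with $b=0$ gives $\mathcal L(h)=n\exp\sqrt{1-1/n}>2n$. Thus level zero cannot even certify $h\le2n$. The reason is that a single coordinate can be large, although a typical one cannot.

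At level $p$, the corresponding functional looks at $p$ random coordinates, and these can simultaneously be of order $1/\sqrt p$. The results below show that no larger obstruction exists. For every $n$, the signomial $h^p\big(n+1-(1-C/\sqrt p)h\big)$ is $\cX$-SAGE.

\subsection{Overview of Probabilistic Tools}
Besides basic properties of entropy, we use the following results.
\begin{itemize}
\item[(F1)] \cite[Sections 2.5 and 6.3]{BLM} Let $T=T^{\le k}$ and $Z=\sup_{t\in T}\ip{\eps}{t}$. Then $\log\E e^{\lambda(Z-\E Z)}\le2\lambda^2k$ for $\lambda\ge0$. If $T$ is finite, then $\omega(T)\le\sqrt{2k\log|T|}$.
\item[(F2)] (Contraction \cite{MZ}) If $T\subset[-1,1]^m$, $\psi$ is $L$-Lipschitz on $[-1,1]$, and $b:T\to\R$ is bounded, then $\E\sup_{t\in T}(\sum_i\eps_i\psi(t_i)+b(t))\le\E\sup_{t\in T}(L\ip{\eps}{t}+b(t))$.
\item[(F3)] \cite[Chapter 11 and Theorem 12.5]{BLM} Let $J_1,\dots,J_r$ be i.i.d.\ in a finite set, let $T$ be a bounded family of functions $u$ on that set, and let $Z=\sup_u\sum_i(u_{J_i}-\E u_{J_i})$. Then $\E Z\le2\E\sup_u\sum_i\eps_iu_{J_i}$. If every $u$ has mean zero and $\|u\|_\infty\le1$, then for $\lambda\ge0$,
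\[
\log\E e^{\lambda(Z-\E Z)}\le(e^\lambda-1-\lambda)\big(r\sup_u\E u_{J_1}^2+2\E Z\big).
\]
\item[(F4)] \cite[Corollary 2.5]{MV} Let $m,q\ge2$ and $0<\theta<1$. Suppose that any two distinct points of $F\subset\{1,\dots,q\}^m$ differ by at least $2$ in at least $\theta m$ coordinates. Then $\log|F|\le Cd\log^2(q/\theta)$. Here $d$ is the largest size of a set $\Sigma$ of coordinates such that the projection of $F$ onto $\Sigma$ contains a product $\prod_{i\in\Sigma}\{\alpha_i,\beta_i\}$ with all $\alpha_i-\beta_i\ge2$.
\end{itemize}

\section{The Main Result}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every nonempty $\cA\subset\R^n$, every nonempty symmetric convex $\cK\subset\R^n$ and every $p\ge1$,
\[
C^{-1}\rho_p-C/p\ \le\ e_p(\cA,\cK)\ \le\ C\rho_p .
\]
Equivalently, $e_p(\cA,\cK)+1/p\asymp\rho_p$.
\end{theorem}
The additive term cannot be dropped: if $\cA$ is a single point, then $e_p=0$ and $\rho_p=1/(4p)$. The upper bound is a special case of the following Positivstellensatz.

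\begin{theorem}\label{thm:upper}
Let $h\ne0$ be a posynomial with exponents in $\cA$, and let $g$ be any posynomial. Let $\cX$ be any set with $\cX-\cX\subset2\cK$. If $g\ge h$ on $\cX$, then for every $p\ge1$,
\[
h^p\big(g-(1-\eta)h\big)\text{ is $\cX$-SAGE},\qquad\eta=C\rho_p .
\]
The summands use only exponents that occur in $h^pg$ or in $h^{p+1}$.
\end{theorem}
For Theorem~\ref{thm:main}, take $h=W$ and $g=\Sig(c+\one,A)$. The next corollary evaluates the complexity in several cases. The computations are in the appendix.

\begin{corollary}\label{cor:rates}
Write $e_p=e_p(\cA,\cK)$.
\begin{itemize}
\item[(a)] If $\cA$ and $\cK$ are centered Euclidean balls of radii $1$ and $R\in(0,\infty]$, then
$e_p+1/p\asymp1/p+\min(1,\ n/p,\ R/\sqrt p)$.
\item[(b)] If $\cA=[-1,1]^n$ and $\cK$ is the $\ell_1$ ball of radius $R$, then $e_p\le C\big(1/p+R\sqrt{\log(2n)/p}\big)$.
\item[(c)] If $\cA$ is the standard basis, $n\ge p$, and $\cK$ is the $\ell_r$ unit ball with $2\le r<\infty$, then $e_p+1/p\asymp p^{-1/r}$.
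\item[(d)] If $\cA$ is the standard basis, $n\ge p$, and $\cK=\prod_j[-j^{-s},j^{-s}]$ with $s>\frac12$, then $e_p+1/p\asymp p^{-2s/(2s+1)}$, with constants depending on $s$.
\end{itemize}
The stated upper bounds also hold for $\eta$ in Theorem~\ref{thm:upper}.
\end{corollary}
Thus every exponent in $(0,1)$ is the exact dimension-free convergence exponent of some family of problems. The upper bound $Cn/p$ in (a) with $R=\infty$ holds for all exponents, by rescaling. It recovers the theorem of \cite{WJYP}, because a signomial that is positive on a compact set is at least a positive multiple of $W$ there.

\begin{corollary}\label{cor:ptas}
Let $g$ and $h\neq0$ be posynomials with $\ell'$ and $\ell$ terms, where the exponents of $h$ have Euclidean norm at most $1$. Let $\cX$ be a nonempty convex subset of a ball of radius $R$, and let $\lambda^*=\inf_{\cX}g/h$. If $0<\delta<1$ and $p\ge C(R^2/\delta^2+1/\delta)$, then
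\[
(1-\delta)\lambda^*\ \le\ \sup\{\lambda:\ h^p(g-\lambda h)\text{ is $\cX$-SAGE}\}\ \le\ \lambda^* .
\]
The certificate needs at most $\ell^p(\ell+\ell')$ exponents, which is polynomially many for fixed $R$ and $\delta$.
\end{corollary}
\begin{proof}
The right inequality is clear, and so is the left one if $\lambda^*=0$. Otherwise, apply Theorem~\ref{thm:upper} to $g$ and $\lambda^*h$, and use Corollary~\ref{cor:rates}(a).
\end{proof}

Finally, we compare the hierarchy with other methods. For an instance with $\Sig(c,A)\ge\delta W$ on $\cX$, consider families of closed halfspaces containing $\cX$ such that $\Sig(c,A)\ge0$ on their intersection with $\cK$. Take the least size of such a family, and let $\hs(\delta)$ be its supremum over all these instances.

The number $\hs(\delta)$ bounds from below the worst-case number of queries of every deterministic method that knows $\cK$ and proves nonnegativity through a separation or support function oracle for $\cX$. Indeed, each answer supplies at most one halfspace, and the intersection of these halfspaces with $\cK$ is consistent with all the answers.

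\begin{theorem}\label{thm:half}
For all $\cA$ and $\cK$ as above and $0<\delta\le1$, we have $e_p(\cA,\cK)\le\delta$ whenever
\[
p\ \ge\ \frac C\delta\,\log\frac{2+\hs(\delta^2/C)}{\delta}.
\]
\end{theorem}
The square is necessary. Let $\cA$ be the standard basis and $\cK=[-\gamma,\gamma]^n$, with $\gamma\le1$. Lemma~\ref{lem:cube} below and Theorem~\ref{thm:main} give $e_p\ge\gamma/C-C/p$ for all $p\le n$. On the other hand, $\hs(C\gamma^2)\le1$, because on $\cK$ every instance is within $e\gamma^2W$ of its linearization at the origin.

\section{Proof of the Main Result}
The proof is a chain of reductions. We first show that a rule for predicting one term of $h^{p+1}$ from its other $p$ factors gives a SAGE decomposition. A minimax argument produces such a rule, with an error controlled by the complexity of the clipped set $[V]$. We then show that clipping increases the complexity by at most a constant factor. This step is what allows unbounded sets. For the lower bound, we turn a list of exponents with large complexity into a hard signomial. The same list yields Theorem~\ref{thm:half}.

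\subsection{Predictor to Conditional SAGE}
Write $h=\sum_{j=1}^\ell t_j$, with $t_j(x)=w_je^{A_jx}$ and $w_j>0$. For each $x$, the numbers $q_x(j)=t_j(x)/h(x)$ form a probability distribution. For a sequence $S=(j_1,\dots,j_{p+1})$ of indices, let $t_S=\prod_it_{j_i}$, and let $S_{-i}$ be $S$ with its $i$th entry removed. A \textit{predictor} assigns a probability distribution $\pi(\cdot\mid\beta)$ on $\{1,\dots,\ell\}$ to each sequence $\beta$ of length $p$. Its \textit{score} is
\[
P(\pi;S,x)=\frac1{p+1}\sum_{i=1}^{p+1}\frac{\pi(j_i\mid S_{-i})}{q_x(j_i)} .
\]

\begin{lemma}\label{lem:cert}
Suppose that $g\ge h$ on $\cX$, and that some predictor satisfies $P(\pi;S,x)\ge1-\eta$ for all $S$ and all $x\in\cX$. Then $h^p(g-(1-\eta)h)$ is $\cX$-SAGE.
\end{lemma}
\begin{proof}
For each $S$, put
\[
F_S=\frac g{p+1}\sum_{i=1}^{p+1}\pi(j_i\mid S_{-i})\,t_{S_{-i}}-(1-\eta)\,t_S .
\]
This signomial has at most one negative term. On $\cX$ we have $g\,t_{S_{-i}}\ge h\,t_{S_{-i}}=t_S/q_x(j_i)$, so $F_S\ge0$ there. For each $i$, summing first over $j_i$ gives $\sum_S\pi(j_i\mid S_{-i})t_{S_{-i}}=h^p$. Hence $\sum_SF_S=gh^p-(1-\eta)h^{p+1}$.
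\end{proof}

\subsection{Clipped Complexity to Predictor}
The following estimate is proved in the next subsection.

\begin{proposition}\label{prop:clip}
For every list $a$ in $\cA$ of length at most $N$,
\[
\E\sup_{t\in[V(a)]}\big(\ip{\eps}{t}-\tfrac16|t|^2\big)\le CB_N .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a predictor symmetric if it ignores the order of $\beta$. The symmetric predictors form a polytope, and the score is linear in $\pi$. By the minimax theorem and compactness, the hypothesis of Lemma~\ref{lem:cert} reduces to the following claim: for every finitely supported random pair $(S,x)$ with $x\in\cX$, some symmetric predictor has expected score at least $1-\eta$.

The score of a symmetric predictor is invariant under permutations of $S$. We may therefore assume that the law of $(S,x)$ is invariant too. It then suffices to find any predictor with
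\[
\E\,\frac{\pi(j_{p+1}\mid j_1,\dots,j_p)}{q_x(j_{p+1})}\ge1-\eta ,
\]
since averaging it over the orderings of $j_1,\dots,j_p$ preserves this expectation.

Let $m=\lfloor(p+1)/2\rfloor$, so that $p/2\le m\le p$, and let $\beta=(j_1,\dots,j_m)$. Draw $x'$ from the conditional law of $x$ given $\beta$, independently of $(S,x)$ given $\beta$. Define $\pi(j\mid j_1,\dots,j_p)=\E[q_{x'}(j)\mid\beta]$, and choose $\pi$ arbitrarily where $\beta$ has probability zero. Put
\[
u(j)=\tfrac12\log\frac{q_x(j)}{q_{x'}(j)}=A_j\,\frac{x-x'}2+\tfrac12\log\frac{h(x')}{h(x)} .
\]
The expectation to be bounded is $\E e^{-2u(j_{p+1})}$. Since $(x-x')/2\in\cK$, the values of $u$ on any list of rows of $A$ form a vector in the corresponding set $V$.

For every real $t$,
\[
1-e^{-2t}\le2[t]-[t]^2 .
\]
For $|t|\le1$ this follows from $e^{-t}\ge1-t\ge0$. For $t>1$ the right side is $1$, and for $t<-1$ the left side is below $1-e^2<-3$.

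Write $y_i=[u(j_i)]$. The variables $u(j_i)$ with $i>m$ all have the same law. For $i\le m$ we have $\E y_i=0$, because exchanging $x$ and $x'$ preserves the law of $(\beta,x,x')$ and changes the sign of $u$. With $\psi(t)=2t-t^2/2$, we obtain
\begin{align*}
m\big(1-\E e^{-2u(j_{p+1})}\big)&\le\E\sum_{i=1}^m\big(2y_{m+i}-y_{m+i}^2-2y_i\big)\\
&=\E\Big(\sum_{i=1}^m\big(\psi(y_{m+i})-\psi(y_i)\big)-\frac12\sum_{i=1}^{2m}y_i^2\Big).
\end{align*}
Bound the last integrand by its supremum over all $y\in[V(A_{j_1},\dots,A_{j_{2m}})]$. This supremum depends only on $S$. Swapping $j_i$ with $j_{m+i}$ preserves the law of $S$, so we may multiply the $i$th difference by $\eps_i$. Now split the supremum between the two halves of the sequence. The result is at most
\[
2\sup_{a\in\cA^m}\E\sup_{t\in[V(a)]}\Big(\sum_{i=1}^m\eps_i\psi(t_i)-\frac12|t|^2\Big).
\]
The function $\psi$ is $3$-Lipschitz on $[-1,1]$. By (F2) and Proposition~\ref{prop:clip}, this quantity is at most $CB_p$. Dividing by $m\ge p/2$ proves the claim with $\eta=C\rho_p$.
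\end{proof}

\subsection{Bounded Complexity to Clipped Complexity}
The definition of $B_N$ involves only vectors with entries in $[-1,1]$, whereas Proposition~\ref{prop:clip} involves all of $V$. A union bound over the positions of the large entries would lose a logarithm. We will confine those positions to a small random set that carries little information.

In this subsection, $B=B_N$ and $V=V(a)$ for a list $a$ of length $m\le N$. We begin with three preparatory lemmas.

\begin{lemma}\label{lem:peel}
Let $0\in T\subset\R^m$, $0<\kappa\le1$ and $k_0\ge1$. If $\omega(T^{\le k})\le\kappa k/4$ for all $k\ge k_0$, then
$\E\sup_{t\in T}(\ip{\eps}{t}-\kappa|t|^2)\le k_0/4+C_\kappa$, where $C_\kappa$ depends only on $\kappa$.
\end{lemma}
\begin{proof}
Let $k_r=2^rk_0$ and $Z_r=\sup_{t\in T^{\le k_r}}\ip{\eps}{t}$. The supremum in question is at most $Z_0+\sum_{r\ge1}(Z_r-\kappa k_r/2)_+$. Use $z_+\le e^{\lambda z}/\lambda$ and (F1), with $\lambda=\kappa/16$. The $r$th summand then has expectation at most $(16/\kappa)e^{-\kappa^22^r/128}$.
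\end{proof}

\begin{lemma}\label{lem:cube}
Let $0<t\le1$ and $1\le d\le N$. If $V(a')\supset[-t,t]^d$ for some $a'\in\cA^d$, then $B\ge C^{-1}\min(d,t\sqrt{dN})$. In particular, $d\le C(B+B^2/(t^2N))$.
\end{lemma}
\begin{proof}
Repeat each entry of $a'$ exactly $r=\lfloor N/d\rfloor\ge N/(2d)$ times. Let $Y_j$ be the sum of the signs attached to the $j$th entry. H\"older's inequality gives $\E|Y_j|\ge(\E Y_j^2)^{3/2}(\E Y_j^4)^{-1/2}\ge\sqrt r/2$. Give that entry the value $\tau\operatorname{sign}Y_j$, where $\tau=\min(t,1/(4\sqrt r))$. Then $B\ge d(\tau\sqrt r/2-r\tau^2)\ge d\tau\sqrt r/4$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\Omega\subset\{1,\dots,m\}$ and $0<t,\theta<1$. There is a finite set $F\subset[-1,1]^\Omega$ with
\[
\log|F|\le C\Big(B+\frac{B^2}{t^2N}\Big)\log^2\frac5{t\theta}
\]
and the following property. For every $v\in V$, some $z\in F$ satisfies $|[v_i]-z_i|\le2t$ for all but at most $\theta|\Omega|$ indices $i\in\Omega$.
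\end{lemma}
\begin{proof}
The case $|\Omega|\le1$ is trivial. Otherwise, round each $[v_i]$, $i\in\Omega$, to a nearest multiple of $t$. There are at most $5/t$ possible values. Choose a maximal family of rounded vectors in which any two differ by at least $2t$ in at least $\theta|\Omega|$ coordinates. By maximality, this family has the approximation property, and it keeps that property after clipping.

Suppose that its projection onto $\Sigma$ contains $\prod_{i\in\Sigma}\{\alpha_i,\beta_i\}$ with $\alpha_i-\beta_i\ge2t$. Put $b_i=(\alpha_i+\beta_i)/2$. For each choice of signs $s_i$, there is $v\in V$ with $s_i(v_i-b_i)\ge t/2$ for all $i\in\Sigma$. By separation, the convex hull of the projections of these finitely many vectors contains $b+[-t/2,t/2]^\Sigma$. As $V$ is convex and symmetric, its projection contains $[-t/2,t/2]^\Sigma$. Now apply Lemma~\ref{lem:cube} and (F4).
\end{proof}

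Let $V_k=\{v\in V:|[v]|^2\le k\}$. Call $O(v)=\{i:|v_i|>1\}$ the set of \textit{outliers} of $v$, so that $|O(v)|\le k$ on $V_k$. The next lemma shrinks a set containing the outliers. Its key point is that the sum of $M$ independent copies of $v$ still reveals most outliers of $v$, while each copy accounts for only a $1/M$ share of the information in a description of the sum.

\begin{lemma}\label{lem:container}
Let $D$ exceed a suitable absolute constant, let $k\ge B$, and let $\Omega\subset\{1,\dots,m\}$ satisfy $|\Omega|\le Dk\le N$. Let $v$ be a random vector with finitely many values, all in $V_k$. There is a random set $U$, defined jointly with $v$, such that
\[
O(v)\cap\Omega\subset U\subset\Omega,\qquad|U|\le k\log^{14}D,\qquad\MI(v;U)\le k/\log D .
\]
\end{lemma}
\begin{proof}
Put $L=\log D$, $M=\lceil L^4\rceil$, $\gamma=L^{-3}$ and $t=\gamma/M$. Let $v^1=v,v^2,\dots,v^M$ be i.i.d., and let $\xi_1,\dots,\xi_M$ be uniform on $[-1,1]$, all independent. Then
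\[
y=\frac1M\sum_{r=1}^M\xi_rv^r\in V .
\]
Take $F$ from Lemma~\ref{lem:cover}, with this $t$ and with $\theta=\gamma/D$. For large $D$ we have $B^2/(t^2N)\le B/(t^2D)\le k$, so $\log|F|\le CkL^2$. Let $z\in F$ approximate $y$, chosen by a fixed rule. The $v^r$ are independent and play symmetric roles, so
\[
M\,\MI(v;z)=\sum_r\MI(v^r;z)\le\Ent(z)\le CkL^2 .
\]

Let $U'=\{i\in\Omega:|z_i|>3t\}$. Apart from at most $\gamma k$ exceptional indices in $\Omega$, the inequality $|y_i|>5t$ implies $i\in U'$, and $i\in U'$ implies $|y_i|>t$. Given $v^1,\dots,v^M$,
\[
\Pr(|y_i|>t)\le\gamma^{-2}\sum_r[v_i^r]^2 .
\]
This is trivial if some $|v_i^r|>1$, and otherwise it is Chebyshev's inequality. Hence $\E|U'|\le2Mk/\gamma^2$. Let $U''=U'$ if $|U'|\le Mk/\gamma^3$, and let $U''=\emptyset$ otherwise. Then $U''$ is a function of $z$, and $\Pr(U''\ne U')\le2\gamma$.

For $i\in O(v)$, the randomness of $\xi_1$ alone gives $\Pr(|y_i|\le5t\mid v)\le5\gamma$. The set $G=(O(v)\cap\Omega)\setminus U''$ of missed outliers therefore has $\E|G|\le5\gamma k+\gamma k+2\gamma k=8\gamma k$. With $p_i=\Pr(i\in G)$, subadditivity of entropy and concavity give
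\[
\Ent(G)\le\sum_{i\in\Omega}p_i\log\frac e{p_i}\le8\gamma k\log\frac{eD}{8\gamma}\le\frac{Ck}{L^2}.
\]
Take $U=U''\cup G$. Then $\MI(v;U)\le\MI(v;z)+\Ent(G)\le Ck/L^2$ and $|U|\le Mk/\gamma^3+k$. Both required bounds follow for large $D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
By Lemma~\ref{lem:peel} and $B\ge\frac14$, it suffices to prove that $\omega([V_k])\le k/24$ for all $k\ge CB$. Fix $k\ge B$ and any function $\eps\mapsto v\in V_k$. We bound $\E\ip{\eps}{[v]}$.

\textit{Confining the outliers.} Let $D_0$ be a large constant, such that Lemma~\ref{lem:container} applies and $\log^{14}D\le\sqrt D$ for all $D\ge D_0$. Start with $U_1=\{1,\dots,m\}$ and $D_1=N/k$. While $D_r>D_0$, apply the lemma with $\Omega=U_r$ and $D=D_r$ to the conditional law of $v$ given $U_1,\dots,U_r$. This produces $U_{r+1}$, and we set $D_{r+1}=\log^{14}D_r$.

The final set $U$ contains $O(v)$ and has at most $D_0k$ elements. We generate the sets from $v$ and from randomness independent of $\eps$. The number $\log D_r$ at least halves at each step, so the chain rule gives
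\[
\MI(\eps;U)\le\MI(v;U)\le\sum_{r:\,D_r>D_0}\frac k{\log D_r}\le\frac{2k}{\log D_0}.
\]

\textit{Removing the dependence.} For a fixed set $U$, let $T_U=\{[v']:v'\in V_k,\ O(v')\subset U\}$. Apply (F1) and the Donsker--Varadhan inequality to the conditional law of $\eps$ given $U$, and average over $U$. For every $\lambda>0$, this gives
\[
\E\ip{\eps}{[v]}\le\max_{|U|\le D_0k}\omega(T_U)+\frac{\MI(\eps;U)}\lambda+2\lambda k .
\]
With $\lambda=(\log D_0)^{-1/2}$, the last two terms add up to at most $4k/\sqrt{\log D_0}$.

\textit{A fixed set.} Outside $U$ no clipping occurs. By \eqref{eq:scale} with $\tau=\sqrt{B/k}$, those coordinates contribute at most $2\sqrt{Bk}$ to $\omega(T_U)$. On $U$, use Lemma~\ref{lem:cover} with $\theta=t$. The approximation has $\ell_1$ error at most $4t|U|$. Since $B\le N$, we have $\log|F|\le C_tB$, where $C_t$ depends only on $t$. By (F1), the coordinates in $U$ contribute at most $4tD_0k+\sqrt{2D_0k\,C_tB}$.

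Altogether,
\[
\omega([V_k])\le\frac{4k}{\sqrt{\log D_0}}+4tD_0k+\big(2+\sqrt{2D_0C_t}\big)\sqrt{Bk}.
\]
Choose first $D_0$ large, then $t$ small, and finally $k/B$ large, so that each term is at most $k/72$.
\end{proof}

This completes the proof of Theorem~\ref{thm:upper} and of the upper bound in Theorem~\ref{thm:main}.

\subsection{Complexity to Hard Signomials}
From now on $N=p$ and $B=B_p$. The lower bound in Theorem~\ref{thm:main} is trivial when $B$ is at most an absolute constant.

\begin{lemma}\label{lem:hard}
If $B$ exceeds a suitable absolute constant, there are $a_1,\dots,a_{2N}\in\cA$ and a symmetric polytope $\cX\subset\cK$ with the following properties. We have $a_i=a_1$ for $i>N$. Put $u(x)=((a_i-a_1)x)_{i\le2N}$ and $T=u(\cX)$. Then $\omega(T)\ge B/20$, and every $u\in T$ satisfies
\[
\textstyle\sum_iu_i=0,\qquad\|u\|_\infty\le1,\qquad|u|^2\le B .
\]
\end{lemma}
\begin{proof}
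Choose a list $a$ of length $m\le N$ for which the expectation defining $B$ exceeds $B/2$. Let $T_0=V(a)\cap[-1,1]^m$. By Lemma~\ref{lem:peel} with $\kappa=1$ and $k_0=B$, there is $k\ge B$ with $\omega(T_0^{\le k})>k/4$. Scaling by $\sqrt{B/k}$ gives $\omega(T_0^{\le B})>B/4$. So we can choose $v(\eps)\in T_0^{\le B}$, arising from $x(\eps)\in\cK$, with $\E\ip{\eps}{v(\eps)}\ge B/4$.

Let $\bar a$ be the mean of the list, let $u(x)=((a_i-\bar a)x)_{i\le m}$, and let $Y$ be the convex hull of the points $\pm x(\eps)$. The vector $u(x(\eps))$ is $v(\eps)$ minus its mean. Hence $\|u\|_\infty\le2$ and $|u|^2\le B$ on $Y$. That mean is at most $\sqrt{B/m}$ in absolute value, so $\E\ip{\eps}{u(x(\eps))}\ge B/4-\sqrt B$.

Define $\cX=\frac12\{x\in Y:u_1(x)=0\}$. Let $x^*$ maximize $|u_1|$ on $Y$. For each $x\in Y$, there is $s\in[-1,1]$ with $(x-sx^*)/4\in\cX$. Since $\E|\ip{\eps}{u(x^*)}|\le\sqrt B$, we get
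\[
\omega(u(\cX))\ge\tfrac14\big(B/4-2\sqrt B\big)\ge B/20 .
\]
On $\cX$ we have $\bar ax=a_1x$, and so $u_i(x)=(a_i-a_1)x$. Finally, extend the list to length $2N$ by copies of $a_1$. This only appends zero coordinates to $u$.
\end{proof}

Let $A$ have the rows $a_1,\dots,a_{2N}$. Then $W=e^{a_1x}\Phi(u(x))$, where $\Phi(u)=\sum_ie^{u_i}$. For $0\le\lambda\le3N$, define
\[
f_\lambda=\lambda e^{a_1x}-W .
\]
Spreading $\lambda$ evenly over the last $N$ rows shows that $f_\lambda/2=\Sig(c,A)$ with $c\in[-1,1]^{2N}$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $0<\theta\le1$ and $\lambda=2N+\theta^2B$. The inequality $e^t\le1+t+t^2$ on $[-1,1]$ shows that $f_\lambda\ge0$ on $\theta\cX$. Let $\delta>e_p$. We will show that $\delta\ge\rho_p/C$, and we may assume that $\delta\le\frac14$. For every $r\ge N$, the signomial $W^r(f_\lambda+2\delta W)$ is $\theta\cX$-SAGE.

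Let $J_1,J_2,\dots$ be i.i.d.\ and uniform on $\{1,\dots,2N\}$, and put
\[
Z_r=\max_{u\in T}\sum_{i=1}^ru_{J_i},\qquad Q_r=\E e^{\theta Z_r}.
\]
Apply Lemma~\ref{lem:dual} on $\theta\cX$ with $b=(r+1)a_1$. We have $\mathcal L(W^{r+1})=(2N)^{r+1}Q_{r+1}$ and $\mathcal L(e^{a_1x}W^r)=(2N)^rQ_r$. Therefore
\[
(1-2\delta)\,Q_{r+1}\le\Big(1+\frac{\theta^2B}{2N}\Big)Q_r\qquad(r\ge N).
\]
For every integer $M\ge1$, it follows that
\begin{equation}\label{eq:growth}
\log Q_{2MN}-\log Q_N\le8MN\delta+M\theta^2B .
\end{equation}

\textit{The value at $N$ is small.} Let $\Gamma=\E\max_{u\in T}\sum_{i\le N}\eps_iu_{J_i}$. The sampled rows form a list of $N$ elements of $\cA$, so \eqref{eq:scale} applies conditionally on $J_1,\dots,J_N$. Taking $\tau=\frac18$, and then using (F3) and (F2), we get
\[
\Gamma\le8B+\frac18\,\E\max_{u\in T}\sum_{i\le N}u_{J_i}^2\le8B+\frac18\Big(\frac B2+4\Gamma\Big).
\]
Thus $\Gamma\le17B$ and $\E Z_N\le34B$. By (F3),
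\[
\log Q_N\le34\theta B+\theta^2(B/2+68B)\le103\,\theta B .
\]

\textit{The value at $2MN$ is large.} Let $Y_j=\sum_{i\le2MN}\eps_i\one\{J_i=j\}$. Separate the indices $i$ according to the sign of $\eps_i$. As $T$ is symmetric and $\E u_{J_i}=0$, Jensen's inequality gives $\E\max_{u\in T}\ip Yu\le2\E Z_{2MN}$. The vector $Y$ has the same law as $(\eps'_j|Y_j|)_j$, with fresh independent signs $\eps'_j$. Also $\E Y_j^2=M$ and $\E Y_j^4\le4M^2$, so $\E|Y_j|\ge\sqrt M/2$. Using Jensen's inequality twice more,
\[
\log Q_{2MN}\ge\theta\,\E Z_{2MN}\ge\theta\,\frac{\sqrt M}4\,\omega(T)\ge\frac{\theta\sqrt M\,B}{80}.
\]

Fix $M$ with $\sqrt M\ge80\cdot105$, and take $\theta=1/M$. Then \eqref{eq:growth} gives $\theta B\le8MN\delta$, that is, $\delta\ge\rho_p/(8M^2)$.
\end{proof}

\subsection{Hard Signomials to Halfspaces}
\begin{proof}[Proof of Theorem~\ref{thm:half}]
Suppose that $e_p>\delta$. Then $\rho_p>\delta/C$ by Theorem~\ref{thm:main}. The assumption on $p$ makes $B=p\rho_p$ large enough for Lemma~\ref{lem:hard}. We keep the notation of that lemma.

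Let $s=B/(40\sqrt N)$, and let $P\subset T$ be a maximal set with pairwise distances at least $s$. Vectors in $T$ are supported on the first $N$ coordinates. By (F1),
\[
B/20\le\omega(T)\le s\sqrt N+\sqrt{2B\log|P|},
\]
so $\log|P|\ge B/3200$.

On $T$ we have $2N\le\Phi\le2N+B$. Put $\Delta=s^2/(24e)$. By the pigeonhole principle, there are $\lambda_0\in[2N,2N+B]$ and $P'\subset P$ with $\lambda_0\le\Phi\le\lambda_0+\Delta$ on $P'$ and
\[
|P'|\ge\frac{|P|}{1+B/\Delta}\ge C^{-1}\rho_p\,e^{B/3200}.
\]
The Hessian of $\Phi$ is at least $1/e$ times the identity on $T$. At the midpoint of two distinct elements of $P'$, the value of $\Phi$ is therefore at most $\lambda_0+\Delta-s^2/(8e)=\lambda_0-2\Delta$.

Consider the signomial $f=f_{\lambda_0-\Delta}/2$ and the convex set
\[
\cX'=\{x\in\cX:\Phi(u(x))\le\lambda_0-2\Delta\}.
\]
On $\cX'$ we have $f\ge\Delta e^{a_1x}/2\ge\Delta W/(6N)\ge\rho_p^2W/C$. Choose one preimage in $\cX$ for each element of $P'$. The signomial $f$ is negative at each of these points, and the midpoint of any two of them lies in $\cX'$. A halfspace containing $\cX'$ thus excludes at most one of them. Hence $\hs(\rho_p^2/C)\ge|P'|$.

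Since $\hs$ is nonincreasing and $\rho_p>\delta/C$, we conclude that
\[
\hs(\delta^2/C)\ge C^{-1}\delta\,e^{p\delta/C}.
\]
This contradicts the assumption on $p$ when the constant in the theorem is large enough.
\end{proof}

\section{Discussion and Future Work}
In this article, we identified the worst-case error of the Conditional SAGE hierarchy with an offset Rademacher complexity. The dimension affects the level only through that quantity. The denominators of the exponents and of the halfspaces, which were the obstacle noted in \cite{WJYP}, play no role. Estimates from the theory of least squares now translate directly into convergence rates for the hierarchy.

Several questions remain. Our lower bounds concern the worst instance of a class, and a particular signomial may be certified much earlier. The hard instances repeat an exponent, which amounts to giving it a larger coefficient in the multiplier. We have not determined the error when the rows must be distinct. The constants have not been optimized. Finally, the predictor in Theorem~\ref{thm:upper} comes from the minimax theorem. An explicit and efficiently computable predictor would, by Lemma~\ref{lem:cert}, give each summand of the certificate without solving the full program.

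\begin{thebibliography}{99}
\bibitem{BBS} Y. Baraud, L. Birg\'e and M. Sart. A new method for estimation and model selection: $\rho$-estimation. \textit{Invent. Math.} 207, 2017.
\bibitem{Barman} S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carath\'eodory's theorem. \textit{SIAM J. Comput.} 47, 2018.
\bibitem{BCCF} M. Bernasconi, M. Castiglioni, A. Celli and G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \textit{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CS} V. Chandrasekaran and P. Shah. Relative entropy relaxations for signomial optimization. \textit{SIAM J. Optim.} 26, 2016.
\bibitem{KLP} E. de Klerk, M. Laurent and P. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. \textit{Theoret. Comput. Sci.} 361, 2006.
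\bibitem{DP} P. Dickinson and J. Povh. On an extension of P\'olya's Positivstellensatz. \textit{J. Global Optim.} 61, 2015.
\bibitem{DM} M. Dressler and R. Murray. Algebraic perspectives on signomial optimization. \textit{SIAM J. Appl. Algebra Geom.} 6, 2022.
\bibitem{FF} Y. Fogel and M. Feder. Leave-one-out learning with log-loss. arXiv:2511.12718, 2025.
\bibitem{HKS} D. Haussler, M. Kearns and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \textit{Machine Learning} 14, 1994.
\bibitem{HVZ} O. Heijmans-Kuryatnikova, J. C. Vera and L. F. Zuluaga. Degree bounds for Positivstellens\"atze of general semialgebraic sets. arXiv:2605.15821, 2026.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \textit{COLT}, 2015.
\bibitem{MZ} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \textit{J. Mach. Learn. Res.} 4, 2003.
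\bibitem{MV} S. Mendelson and R. Vershynin. Entropy, dimension and the Elton--Pajor theorem. arXiv:math/0201048, 2002.
\bibitem{MCW} R. Murray, V. Chandrasekaran and A. Wierman. Signomial and polynomial optimization via relative entropy and partial dualization. \textit{Math. Program. Comput.} 13, 2021.
\bibitem{NS} J. Nie and M. Schweighofer. On the complexity of Putinar's Positivstellensatz. \textit{J. Complexity} 23, 2007.
\bibitem{PR} V. Powers and B. Reznick. A new bound for P\'olya's theorem with applications to polynomials positive on polyhedra. \textit{J. Pure Appl. Algebra} 164, 2001.
\bibitem{Tao} T. Tao. The sunflower lemma via Shannon entropy. \textit{What's new} (blog), 2020.
\bibitem{WJYP} A. H. Wang, P. Jaini, Y. Yu and P. Poupart. A Positivstellensatz for Conditional SAGE signomials. arXiv:2003.03731, 2020.
\bibitem{XR} A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \textit{NeurIPS}, 2017.
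\end{thebibliography}

\section*{Appendix}
\textbf{Proof of Corollary~\ref{cor:rates}.}
By Theorem~\ref{thm:main}, it suffices to estimate $B_p$. Fix a list $a$ of length $m\le p$. Let $E\subset\R^m$ be a subspace containing $\one$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Complete the square on $E$ and discard the quadratic term on $E^\perp$. This gives
\begin{equation}\label{eq:proj}
\E\sup_{v\in V(a)}\big(\ip{\eps}{v}-|v|^2\big)\le\frac{\dim E}4+\E\,\sigma_{\cK}\Big(\sum_i(\Pi\eps)_i\,a_i\Big).
\end{equation}
For $E=\R\one$, the argument of $\sigma_{\cK}$ is $\sum_i\eps_i(a_i-\bar a)$, where $\bar a$ is the mean of the list. When $\cA$ is the standard basis, let $m_j$ be the multiplicity of the $j$th basis vector in the list.

(a) Taking $E$ to be the span of $V(a)$ gives $B_p\le(n+1)/4$. Taking $E=\R\one$ gives $B_p\le\frac14+R\sqrt p$, since $\sum_i|a_i-\bar a|^2\le p$. Also $\frac14\le B_p\le\frac p4$. For the lower bound, apply Lemma~\ref{lem:cube} to $d=\min(n,p)$ basis vectors, with $t=\min(1,R/\sqrt d)$. It gives $B_p\ge C^{-1}\min(n,p,R\sqrt p)$.

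(b) Take $E=\R\one$. Each of the $n$ centered columns has squared norm at most $p$. So \eqref{eq:proj} and (F1) give $B_p\le\frac14+R\sqrt{2p\log(2n)}$.

(c) Take $E=\R\one$, and let $r'\le2$ be the conjugate exponent of $r$. Then
\[
\E\Big\|\sum_i\eps_i(a_i-\bar a)\Big\|_{r'}\le\Big(\sum_jm_j^{r'/2}\Big)^{1/r'}+\sqrt p\le2p^{1-1/r}.
\]
Lemma~\ref{lem:cube} with $d=p$ and $t=p^{-1/r}$ gives the matching lower bound.

(d) Put $d=\lceil p^{1/(2s+1)}\rceil$. Let $E$ be spanned by $\one$ and the first $d$ columns of the matrix with rows $a_i$. The right side of \eqref{eq:proj} is at most
\[
\frac{d+1}4+\sum_{j>d}j^{-s}\sqrt{m_j}\le\frac{d+1}4+\Big(p\sum_{j>d}j^{-2s}\Big)^{1/2}\le C_s\,d .
\]
Lemma~\ref{lem:cube} with this $d$ and $t=d^{-s}$ gives $B_p\ge d/C_s$, where $C_s$ depends only on $s$. \qed
\end{document}
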